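\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\mathrm{Gap}}

\begin{document}

\title{An Inverse-Square Cost Guarantee for Online\\ Cache Management Under Arbitrary Demands}
\author{Claude}
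\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cache server in a content delivery network must plan its flows before the demands are known. Thomdapu, Katiyar, and Rajawat relaxed this task to a convex flow problem with a long-term balance constraint, and showed that dual ascent approximately meets its optimality conditions. That result does not bound the excess cost. We prove a cost bound for the same problem and show that it is tight. Let the link costs be convex, nondecreasing, and Lipschitz, and let the demands be arbitrary within the total link capacity $C$. For any $B\ge 2C$, a regularized dual ascent keeps the backlog of every file in $[0,B]$. Its average cost exceeds that of any clairvoyant schedule by at most $\mathcal{O}(R^2/B^2)$, where $R$ is the root-mean-square Euclidean norm of the schedule's backlog. Frame-based methods give $\mathcal{O}(R/B)$. The bound holds at every horizon with no additive term. Its constant grows at most logarithmically with the number of files, and does not grow for smooth costs. Over long horizons and for $R\le B$, the order is optimal for every smooth, strongly convex cost. Over the whole cost class, the constant is within a factor $2/\sqrt3$ of the best possible. For quadratic costs and sufficiently provisioned links, we find the optimal coefficient of $R^2$ exactly, and the original dual ascent attains it.
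\end{abstract}

\section{Introduction}
Content delivery networks (CDNs) serve requests either from a nearby cache or, at a higher price, from a root server. Popularity drifts, and new files appear and fade, so a guarantee that assumes stationary demands says little about such a system. One would like a placement rule whose cost can be certified on every demand sequence.

Thomdapu, Katiyar, and Rajawat \cite{tkr} approach this goal through \emph{anticipated flows}. These flows are chosen before the demands arrive, need to match them only on average over $T$ slots, and are then rounded to storage decisions. They are computed by dual ascent with step size $\mu$. For smooth and strongly convex costs, \cite[Theorem 1]{tkr} states that the average balance constraint is violated by $\mathcal{O}(1/(\mu T))$, and that the gradient of the Lagrangian has norm $\mathcal{O}(1/\sqrt T)$.

The second statement does not control the cost. The gradient has $\mathcal{O}(T)$ entries, each a bounded price difference divided by $T$, so it is small however expensive the flows are. In fact, no online policy with vanishing violation can approach the offline optimum on all demand sequences (Sec.~\ref{sec:limits}). The offline optimum gains by moving traffic in time, that is, by running up a backlog. We therefore ask how close an online policy with backlog $B$ can come to a clairvoyant schedule with backlog $R$.

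\subsection{Contributions}
Throughout, the costs are known, convex, nondecreasing, and Lipschitz. The total demand in each slot is at most the total link capacity $C$.

Our main result, Theorem~\ref{thm:main}, keeps the violation guarantee of \cite{tkr}, adds a cost guarantee, and needs neither smoothness nor strong convexity. For any $B\ge2C$, dual ascent with a fixed quadratic regularizer keeps each file's backlog in $[0,B]$. Simultaneously for all horizons and all clairvoyant schedules, its excess average cost is at most
\begin{equation}\label{eq:intro}
\frac{\Gamma C}{B(B-C)}\,R^2 .
\end{equation}
Here $R$ is the root-mean-square Euclidean norm of the schedule's backlog, and $\Gamma$ is an explicit price scale. For $F$ files and $\Lambda$-Lipschitz costs, $\Gamma\le\Lambda(2+\ln F)$. For smooth costs, $\Gamma$ does not depend on $F$. Under the cost assumptions of \cite{tkr}, a bound of the same order holds without the regularizer.

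We complement this with three lower bounds, which hold for all online policies over long horizons.
\begin{itemize}
\item For every smooth, strongly convex cost and every $R\le B$, the order $R^2/B^2$ is unavoidable, even against schedules whose backlog never exceeds $R$.
\item For quadratic costs and sufficiently provisioned links, our coefficient of $R^2$ for the algorithm of \cite{tkr} is exactly the smallest possible.
\item For some piecewise linear costs and a single file, the constant in \eqref{eq:intro} comes arbitrarily close to a factor $2/\sqrt3<1.16$ from optimal, or closer, once $B$ is large.
\end{itemize}
Like \cite[Theorem 1]{tkr}, these results concern the relaxed flow problem and not the rounding step.

\subsection{Related work}
The closest guarantees come from network control on arbitrary sample paths. Neely \cite{neely} compares the drift-plus-penalty method with a clairvoyant that balances its traffic in every frame of fixed length. The resulting gap is inversely proportional to the backlog. Liang and Modiano \cite{lm} introduce the stronger benchmark that we follow, in which the clairvoyant is limited only by its peak backlog $R$. They handle it by a reduction to frames. Such a reduction loses $\mathcal{O}(R)$ per frame and needs a backlog proportional to the frame length, which gives a gap of order $R/B$. We know of no better bound in the literature for the present problem. The models in \cite{neely,lm} also allow adversarial channels, which we do not consider.

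Online convex optimization with long-term constraints allows adversarial costs, and the standard benchmark is a fixed action that is feasible in a strong sense \cite{liak,valls,sv}. Some such restriction is necessary \cite{mty}. Recent work on storage control uses a parametric class of policies as its benchmark \cite{asgari}. Our costs are fixed, but the benchmark may be any schedule.

Inverse-square laws are known for random inputs. Examples are the power--delay trade-off of Berry and Gallager \cite{bg} and the energy needed to stay within a strip around a Wiener process \cite{ls}. Those results depend on the distribution of the input, whereas \eqref{eq:intro} holds on each sample path.

Several of our tools are borrowed. Potentials that depend on the difference between online and offline backlogs are used in speed scaling \cite{bcp}. Ours is a Moreau envelope \cite{moreau} of the cost. Yu and Neely \cite{yn} improve backpressure for static problems with a quadratic term centered at the previous iterate. The induction over subsets in Lemma~\ref{lem:price} adapts the cup game analysis of Dietz and Sleator \cite{ds}. The strongly convex case resembles the energy arguments of $H^\infty$ filtering and regret-optimal control \cite{hsk,gh}. The hard instance for quadratic costs is suggested by Muth's observation that exponential smoothing is the best forecast of a noisy random walk \cite{muth}.

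Sec.~\ref{sec:model} sets up the problem. Sec.~\ref{sec:alg} gives the algorithm and its guarantee, Sec.~\ref{sec:limits} gives the lower bounds, and Sec.~\ref{sec:conc} concludes. Proofs are in the appendices.

\noindent\textbf{Notation:} Bold letters are vectors indexed by files, $\|\cdot\|$ is the Euclidean norm, and $\one$ is the all-one vector. For a set $\cS$ of files, $\bu(\cS):=\sum_{f\in\cS}u_f$. For a convex function on an interval, a prime denotes the right derivative, or the left derivative at the right endpoint.

\section{System Model and Problem Formulation}\label{sec:model}
The relaxed problem of \cite{tkr} separates over the cache servers. We therefore consider one cache. For a network, the cost bounds are summed over the caches.

\subsection{Network setup}
The library has $F$ files. In slot $t$, the anticipated flows from the cache and from the root server are $\bx(t)$ and $\by(t)$. The two links have capacities $C^c,C^r>0$, and $C:=C^c+C^r$. The sets of possible flows and possible total flows are
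\begin{align*}
\cA&:=\{(\bx,\by)\ge0:\ \one^\top\bx\le C^c,\ \one^\top\by\le C^r\},\\
\cU&:=\{\bx+\by:(\bx,\by)\in\cA\}=\{\bu\ge0:\ \one^\top\bu\le C\}.
\end{align*}
The cost of a slot is $c(\bx,\by):=\sum_f[\chi(x_f)+\varphi(y_f)]$, normalized so that $\chi(0)=\varphi(0)=0$. The demand $\bd(t)$ is revealed after the flows of slot $t$ have been chosen. Two assumptions are in force throughout.
\begin{enumerate}
\item[\textbf{A1.}] $\bd(t)\in\cU$ for all $t$.
\item[\textbf{A2.}] $\chi$ and $\varphi$ are convex, nondecreasing, and Lipschitz on $[0,C^c]$ and $[0,C^r]$, respectively.
\end{enumerate}
Assumption (\textbf{A1}) is taken from \cite{tkr}. That paper also imposes the following condition, which we use only where stated.
\begin{enumerate}
\item[\textbf{A3.}] $\chi$ and $\varphi$ are strongly convex with moduli $m_\chi,m_\varphi>0$, and have $L$-Lipschitz derivatives.
\end{enumerate}
Under (\textbf{A3}) we write $\sigma:=(1/m_\chi+1/m_\varphi)^{-1}$. Monotonicity is not assumed in \cite{tkr}. It can be arranged by adding the same linear term to both costs, which changes the objective below by a constant on its feasible set.

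\subsection{Relaxed problem and performance measures}
The relaxed problem is
\begin{equation}\label{eq:P}
\min_{(\bx(t),\by(t))\in\cA}\ \frac1T\sum_{t=1}^Tc(\bx(t),\by(t))\qquad\text{s. t.}\qquad\sum_{t=1}^T\big(\bx(t)+\by(t)-\bd(t)\big)=0 .
\end{equation}
A \emph{schedule} is any feasible point of \eqref{eq:P}, and it may depend on all the demands. A \emph{policy} chooses $(\hat\bx(t),\hat\by(t))\in\cA$ as a function of $\bd(1),\dots,\bd(t-1)$. Their respective backlogs, which may have either sign, are
\[
\br(t):=\sum_{\tau<t}\big(\bd(\tau)-\bx(\tau)-\by(\tau)\big),\qquad
\bq(t):=\sum_{\tau<t}\big(\bd(\tau)-\hat\bx(\tau)-\hat\by(\tau)\big).
\]
We compare a policy with a schedule through
\[
\Gap:=\frac1T\sum_{t=1}^T\big[c(\hat\bx(t),\hat\by(t))-c(\bx(t),\by(t))\big],\qquad
R^2:=\frac1T\sum_{t=1}^T\|\br(t)\|^2 .
\]

A policy has \emph{tolerance} $B$ if some fixed interval $\cI\ni0$ of length $B$ contains $q_f(t)$ for all $f$, all $t\le T+1$, and all admissible demands. The average balance constraint of each file is then violated by at most $B/T$.

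Conversely, a policy that guarantees a final violation of at most $\varepsilon$ per file for all demands in (\textbf{A1}) has tolerance $2\varepsilon T$. Indeed, a backlog above $\varepsilon T$ persists if that file is demanded at rate $C$ from then on, and a backlog below $-\varepsilon T$ persists if the demands stop. Tolerance is thus the same notion of feasibility as in \cite[Theorem 1]{tkr}.

\section{Content Placement via Regularized Dual Ascent}\label{sec:alg}
We first state the updates, then bound their backlog and cost, and finally explain the role of the regularizer.

\subsection{Regularized dual ascent}
Fix a step size $\mu>0$ and a weight $\kappa\ge0$. Starting from $\lam(1)=0$, the updates are
\begin{subequations}\label{eq:alg}
\begin{align}
(\hat\bx(t),\hat\by(t))&\in\arg\min_{(\bx,\by)\in\cA}\ c(\bx,\by)+\frac\kappa2\|\bx+\by\|^2-\lam(t)^\top(\bx+\by),\label{eq:primal}\\
\lam(t+1)&=\lam(t)-\mu\big(\hat\bx(t)+\hat\by(t)-\bd(t)\big).\label{eq:dual}
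\end{align}
\end{subequations}
Hence $\lam(t)=\mu\bq(t)$. For $\kappa=0$ these are the updates of \cite{tkr}. We treat two regimes together, with constants $\gamma$ and $\rho$ defined as follows:
\begin{align*}
&\text{Regime (a): }\ 0<\mu\le\kappa, &&\gamma:=\kappa, &&\rho:=\frac{\mu^2}{4\kappa-2\mu};\\
&\text{Regime (b): }\ \text{(\textbf{A3}) holds, }\kappa=0,\ 0<\mu<\sigma, &&\gamma:=\sigma, &&\rho:=\frac{\mu^2}{2(\sigma-\mu)}.
\end{align*}

\subsection{Near-optimality of the updates}
Let $\psi:=\max\{\chi'(0),\varphi'(0)\}$. Let $\omega$ be a concave, nondecreasing function on $[0,C]$, not identically zero, such that $\chi'(x)-\chi'(0)\le\omega(x)$ and $\varphi'(y)-\varphi'(0)\le\omega(y)$. The price scale is
\begin{equation}\label{eq:Gamma}
\Gamma:=\psi+\omega(C/F)+\sum_{k=1}^{F-1}\frac{\omega(C/k)}{k+1}.
\end{equation}
If the costs are $\Lambda$-Lipschitz, the choice $\omega\equiv\Lambda$ gives $\Gamma\le\Lambda(2+\ln F)$. If their derivatives are $L$-Lipschitz, the choice $\omega(u)=Lu$ gives $\Gamma=\psi+LC$ for every $F$.

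The first lemma bounds the prices. It needs no spare capacity.

\begin{lemma}\label{lem:price}
Under (\textbf{A1})--(\textbf{A2}) and in either regime, $0\le\lambda_f(t)\le\Gamma+\gamma C$ for all $f$ and $t$.
\end{lemma}

The proof is in Appendix~\ref{app:price}. For comparison, \cite[Lemma 2]{tkr} controls the sum of the prices, and the resulting bound for one file can grow linearly in $F$. The second lemma compares the costs in a single slot.

\begin{lemma}\label{lem:slot}
Under (\textbf{A1})--(\textbf{A2}) and in either regime, there is a function $\Psi$ with $0\le\Psi(\bw)\le\|\bw\|^2/(2\mu)$ that has the following property. For every schedule and every $t$, with $\bw(t):=\lam(t)-\mu\br(t)$,
\begin{equation}\label{eq:slot}
c(\hat\bx(t),\hat\by(t))-c(\bx(t),\by(t))\le\rho\|\br(t)\|^2+\Psi(\bw(t))-\Psi(\bw(t+1)).
\end{equation}
\end{lemma}

The two lemmas give the main result.

\begin{theorem}\label{thm:main}
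Under (\textbf{A1})--(\textbf{A2}), the following hold for every horizon, every demand sequence, and every schedule.
\begin{enumerate}
\item[(a)] For $B\ge2C$, the updates \eqref{eq:alg} with $\kappa=\Gamma/C$ and $\mu=2\Gamma/B$ satisfy
\[
0\le q_f(t)\le B\quad\forall f,t,\qquad\qquad\Gap\le\frac{\Gamma C}{B(B-C)}\,R^2 .
\]
\item[(b)] Under (\textbf{A3}), the updates \eqref{eq:alg} with $\kappa=0$ and $0<\mu<\sigma$ satisfy
\[
0\le q_f(t)\le\frac{\psi+(L+\sigma)C}{\mu}\quad\forall f,t,\qquad\qquad\Gap\le\frac{\mu^2}{2(\sigma-\mu)}\,R^2 .
\]
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:slot} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}. The parameters depend on neither $T$ nor $R$, so one run competes with all schedules at once.

Part (b) contains both conclusions of \cite[Theorem 1]{tkr} for $\mu<\sigma$. The violation is $\mathcal{O}(1/(\mu T))$, now with a constant that does not depend on $F$. Each of the $2FT$ entries of the Lagrangian gradient equals $(\lambda_f(t)-\bar\lambda_f)/T$, where $\bar\lambda_f$ is the time-averaged price \cite[Appendix C]{tkr}. The norm of the gradient is therefore at most $(\Gamma+\sigma C)\sqrt{2F/T}$.

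Our conditions differ from those of \cite{tkr} in two small ways. The step size there may be as large as $\min\{m_\chi,m_\varphi\}$, which is at most $2\sigma$. Also, the initial price there need not be zero. Our proofs allow any $\lam(1)\ge0$: one replaces $\psi$ by $\max\{\psi,\max_f\lambda_f(1)\}$, the backlog bound applies to $|q_f(t)|$, and the gap bound gains the term $\|\lam(1)\|^2/(2\mu T)$.

Theorem~\ref{thm:main} also bounds the true optimality gap. Let $\bar\bd$ be the average demand. By Jensen's inequality, \eqref{eq:P} has a solution that is constant in time, and its total flow is $\bar\bd$. Using this solution as the schedule gives the following.

\begin{corollary}\label{cor:opt}
In the setting of Theorem~\ref{thm:main}(a), the average cost of \eqref{eq:alg} exceeds the optimal value of \eqref{eq:P} by at most
\[
\frac{\Gamma C}{B(B-C)}\cdot\frac1T\sum_{t=1}^T\Big\|\sum_{\tau<t}\big(\bd(\tau)-\bar\bd\big)\Big\|^2 .
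\]
\end{corollary}

For instance, if the demands repeat every day, the last factor is bounded in $T$. The optimality gap is then $\mathcal{O}(1/B^2)$, with violation at most $B/T$.

\subsection{Implementation and intuition}
Once the two capacity constraints are dualized, \eqref{eq:primal} splits into $F$ problems in two variables. The primal step is thus a search over two scalar multipliers, and each evaluation takes time linear in $F$.

The weight $\kappa$ does not vanish as $B$ grows, yet it causes no lasting bias. The reason is that it acts only on the total flow $\bu=\hat\bx+\hat\by$, whose average is fixed by the demands. Its effect is to split the price as $\lam=\kappa\bu+\bnu$, where $\bnu$ is a marginal cost. Subtracting the schedule's backlog shifts the price by $\mu\br$, so that $\kappa\,\Delta\bu+\Delta\bnu=\mu\br$. The loss from this shift is at most $\Delta\bnu^\top\Delta\bu\le\mu^2\|\br\|^2/(4\kappa)$, whatever the shape of the cost. Without the regularizer or strong convexity, a small shift in price can move the flow by a constant, and the same estimate is only linear in $\mu\|\br\|$.

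\section{Limits of Online Policies}\label{sec:limits}
We now show that Theorem~\ref{thm:main} is tight. It suffices to consider deterministic policies. Replacing the flows of a randomized policy by their means preserves the tolerance and, by convexity, does not raise the expected cost.

Each hard instance requests one file and makes its marginal cost follow a random walk. Let $j_1$ be uniform on $\{0,\dots,n\}$. Obtain $j_{k+1}$ by adding an independent uniform sign to $j_k$, staying in place if the result is out of range. Write $s_k:=j_{k+1}-j_k$. Each $j_k$ is uniform, and
\begin{equation}\label{eq:walk}
\E[s_k\mid j_1,\dots,j_k]=\tfrac12\big(1_{\{j_k=0\}}-1_{\{j_k=n\}}\big),\qquad\E[s_k^2]=\frac n{n+1}.
\end{equation}
The walk is predictable only at the two ends. This limits what an online backlog can earn, as the next lemma shows (Appendix~\ref{app:walk}).

\begin{lemma}\label{lem:walk}
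Let $\pi_k:=\underline\pi+\delta j_k$ take values in $[0,\bar\pi]$, where $\delta>0$. Let $Q_0,\dots,Q_K$ lie in a fixed interval $\cI\ni0$ of length $B$, with $K\ge1$ and $Q_k$ a function of $j_1,\dots,j_k$. Then
\[
\E\sum_{k=1}^K\pi_k(Q_{k-1}-Q_k)\ge-\frac{(K-1)\delta B}{2(n+1)}-\bar\pi B .
\]
\end{lemma}

\subsection{Optimal order}
A clairvoyant schedule profits from every step of the walk. This gives a lower bound for each individual cost that satisfies (\textbf{A3}).

\begin{theorem}\label{thm:order}
Assume (\textbf{A2})--(\textbf{A3}), and let $C_0:=\min\{C^c,C^r\}$ and $\Gamma=\psi+LC$. Let $B\ge C$ and $0<R_0\le B$. For every $T$ and every policy with tolerance $B$, there exist demands satisfying (\textbf{A1}) and a schedule with $\max_t\|\br(t)\|\le R_0$ such that
\[
\Gap\ge\frac{\sigma^2C_0^2}{1296\,L}\cdot\frac{R_0^2}{B^2}-\frac{2\Gamma B}{T}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:order}. Combined with Theorem~\ref{thm:main}, it shows that for $B\ge2C$ and $T\to\infty$ the best worst-case gap is $\Theta(R_0^2/B^2)$, with constants that do not depend on $F$.

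Now take $R_0=B$. No schedule is cheaper than the optimum of \eqref{eq:P}. Hence every policy with tolerance $o(T)$ stays a constant above that optimum on some demand sequence, in line with the impossibility results of \cite{mty,lm}. A demand-dependent factor, such as the one in Corollary~\ref{cor:opt}, is therefore necessary.

\subsection{Optimal constants}
Call a coefficient $\varrho\ge0$ \emph{achievable} at tolerance $B$ if there are numbers $\varepsilon_T\to0$ and, for each $T$, a policy with tolerance $B$ such that $\Gap\le\varrho R^2+\varepsilon_T$ for all admissible demands and all schedules. Let $\varrho^\star(B)$ be the infimum of the achievable coefficients.

\begin{theorem}\label{thm:const}
The optimal coefficient satisfies the following.
\begin{enumerate}
\item[(a)] Let $\chi(x)=\frac{m_\chi}2x^2$ and $\varphi(y)=\frac{m_\varphi}2y^2$. Let the admissible demands be those with $\one^\top\bd(t)\le D$, where $0<\sigma D\le\min\{m_\chi C^c,m_\varphi C^r\}$. Then, for every $F$ and every $B>D$,
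\[
\varrho^\star(B)=\frac{\sigma D^2}{2B(B-D)} .
\]
The updates \eqref{eq:alg} with $\kappa=0$ and $\mu=\sigma D/B$ attain this value with $\varepsilon_T=0$.
\item[(b)] Let $F=1$, let the admissible demands be those in (\textbf{A1}), and let $\Lambda,\zeta>0$. There are piecewise linear costs satisfying (\textbf{A2}) with $\Gamma=\Lambda$ such that, for all sufficiently large $B$,
\[
\Big(\frac{\sqrt3}2-\zeta\Big)\frac{\Gamma C}{B^2}\ \le\ \varrho^\star(B)\ \le\ \frac{\Gamma C}{B(B-C)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:const}. Quadratic costs are the ones used in the experiments of \cite{tkr}. Under the conditions of part (a), dual ascent reduces to exponential smoothing of the demands. No policy has a better coefficient, even if it is nonlinear, has unlimited memory, and knows $T$.

\section{Conclusion and future scope}\label{sec:conc}
For the relaxed placement problem with arbitrary demands, a backlog of $B$ per file brings the online cost within $\mathcal{O}(R^2/B^2)$ of every clairvoyant schedule. A fixed regularizer extends this guarantee to all convex, nondecreasing, Lipschitz costs. The order is optimal for smooth, strongly convex costs, and the coefficient is exact for quadratic costs on sufficiently provisioned links.

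Several questions remain open. We do not know the exact worst-case constant for nonsmooth costs, or whether the factor $\ln F$ is needed for them. The schedule's backlog is measured in the Euclidean norm, so a per-file limit on it costs a factor of up to $F$ in our bound. Finally, it remains to carry the guarantee through the rounding of flows to storage decisions.

\appendices
\section{Proof of Lemma \ref{lem:price}}\label{app:price}
Fix a slot and drop the time index. Put $\bu:=\hat\bx+\hat\by$ and $\bnu:=\lam-\gamma\bu$.

\subsection{Structure of the primal step}
We claim that there is a level $h\ge0$ such that
\begin{equation}\label{eq:level}
\nu_f\le h+\omega(u_f)\ \ \forall f,\qquad\nu_f\ge h\ \text{ if }u_f>0,\qquad h\le\psi\ \text{ if }\one^\top\bu<C .
\end{equation}
Extend $\chi$ and $\varphi$ linearly to $\mathbb{R}$, using their slopes at the endpoints. The constraints of \eqref{eq:primal} are linear, so the KKT conditions hold. They give capacity multipliers $\alpha,\beta\ge0$ and subgradients $g_f\in\partial\chi(\hat x_f)$, $\tilde g_f\in\partial\varphi(\hat y_f)$ with
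\[
\lambda_f-\kappa u_f\le\alpha+g_f,\qquad\lambda_f-\kappa u_f\le\beta+\tilde g_f .
\]
The first is an equality if $\hat x_f>0$, and the second if $\hat y_f>0$. Set $h:=\min\{\alpha+\chi'(0),\beta+\varphi'(0)\}$.

We have $\chi'(0)\le g_f\le\chi'(0)+\omega(u_f)$, and likewise for $\tilde g_f$. Since $\gamma\ge\kappa$, the first part of \eqref{eq:level} follows. If $\one^\top\bu<C$, one capacity constraint is slack and its multiplier is zero, which gives the third part.

For the second part, let $u_f>0$. In regime (a), use the equality for a link with positive flow. In regime (b), the definition of $\sigma$ gives $\max\{m_\chi\hat x_f,m_\varphi\hat y_f\}\ge\sigma u_f$. Suppose that the first term is the larger; the other case is symmetric. Then $\hat x_f>0$ and $\lambda_f=\alpha+\chi'(\hat x_f)\ge h+m_\chi\hat x_f\ge h+\sigma u_f$.

By Jensen's inequality, \eqref{eq:level} implies
\begin{equation}\label{eq:subset}
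\bnu(\cS)\le kh+k\,\omega(C/k)\qquad\text{whenever }|\cS|=k\ge1 .
\end{equation}

\subsection{An invariant set}
Define $a_F:=\psi+\omega(C/F)$ and $a_k:=a_{k+1}+\omega(C/k)/(k+1)$ for $k<F$, so that $a_1=\Gamma$. Concavity and $\omega(0)\ge0$ give $\omega(C/(k+1))\ge\frac k{k+1}\omega(C/k)$. By downward induction on $k$,
\begin{equation}\label{eq:ak}
a_k\ge\psi+\omega(C/k).
\end{equation}
Let $\cK:=\{\mathbf{z}\ge0:\ \mathbf{z}(\cS)\le|\cS|\,a_{|\cS|}\text{ for all }\cS\ne\emptyset\}$. We show by induction on $t$ that $\lam(t)\in\cK+\gamma\,\cU$. The constraints with $|\cS|=1$ then give the lemma.

The claim holds at $t=1$ because $\lam(1)\in\cK$. Suppose that $\lam=\mathbf{z}+\gamma\bp$ with $\mathbf{z}\in\cK$ and $\bp\in\cU$. By \eqref{eq:dual}, the next price is
\[
\bnu+\gamma\Big[\Big(1-\frac\mu\gamma\Big)\bu+\frac\mu\gamma\,\bd\Big].
\]
The bracket lies in $\cU$ because $\mu\le\gamma$. It therefore suffices to prove that $\bnu\in\cK$. If $u_f>0$ then $\nu_f\ge h\ge0$, and if $u_f=0$ then $\nu_f=\lambda_f\ge0$. For the upper bounds there are two cases.

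\noindent\textbf{Case 1.} $\one^\top\bu<C$. Then $h\le\psi$, and \eqref{eq:subset}--\eqref{eq:ak} give $\bnu(\cS)\le ka_k$ for $|\cS|=k$.

\noindent\textbf{Case 2.} $\one^\top\bu=C$. We use downward induction on $k=|\cS|$. If $\bu(\cS)=C$, which is always so for $k=F$, then
\[
\bnu(\cS)=\mathbf{z}(\cS)+\gamma\big(\bp(\cS)-C\big)\le ka_k .
\]
Otherwise some $f\notin\cS$ has $u_f>0$, and hence $h\le\nu_f$. Adding $k\bnu(\cS)$ to both sides of \eqref{eq:subset} gives
\[
(k+1)\bnu(\cS)\le k\,\bnu(\cS\cup\{f\})+k\,\omega(C/k)\le k(k+1)a_{k+1}+k\,\omega(C/k)=k(k+1)a_k .
\]
This completes both inductions.\hfill$\square$

\section{Proofs of Lemma \ref{lem:slot} and Theorem \ref{thm:main}}\label{app:main}
For $\bu\in\cU$, let
\[
G(\bu):=\min\{c(\bx,\by):(\bx,\by)\in\cA,\ \bx+\by=\bu\}.
\]
This function is convex and nonnegative, and $G(0)=0$. Fix a slot, and let $\bu$ and $\bv$ be the total flows of the algorithm and of the schedule. By \eqref{eq:primal}, the algorithm pays exactly $G(\bu)$, and $\bu$ minimizes $G(\cdot)+\frac\kappa2\|\cdot\|^2-\lam^\top(\cdot)$ over $\cU$. The schedule pays at least $G(\bv)$. Writing $\bw=\bw(t)$ and $\bw^+=\bw(t+1)$, we have
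\[
\lam=\bw+\mu\br,\qquad\bw^+=\bw+\mu(\bv-\bu).
\]

\subsection{Lemma \ref{lem:slot} in regime (a)}
Define
\[
\Psi(\bw):=\frac1\mu\min_{\bp\in\cU}\Big\{\kappa G(\bp)+\frac12\|\bw-\kappa\bp\|^2\Big\}.
\]
The minimum is attained, since it can be written as a minimum of a continuous function over $\cA$. Clearly $\Psi\ge0$, and the choice $\bp=0$ gives $\Psi(\bw)\le\|\bw\|^2/(2\mu)$.

Let $\bp$ be the minimizer at $\bw$, and put $\be:=\bu-\bp$. To bound $\Psi(\bw^+)$, use the point $\tilde\bp:=(1-\mu/\kappa)\bp+(\mu/\kappa)\bv\in\cU$. It satisfies
\[
\kappa G(\tilde\bp)\le\kappa G(\bp)+\mu\big(G(\bv)-G(\bp)\big),\qquad\bw^+-\kappa\tilde\bp=\bw-\kappa\bp-\mu\be .
\]
Therefore
\begin{equation}\label{eq:b1}
\Psi(\bw^+)-\Psi(\bw)\le G(\bv)-G(\bp)-(\bw-\kappa\bp)^\top\be+\frac\mu2\|\be\|^2 .
\end{equation}
The optimality condition for $\bu$ gives
\begin{equation}\label{eq:b2}
G(\bu)-G(\bp)\le(\lam-\kappa\bu)^\top\be .
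\end{equation}
Since $(\lam-\kappa\bu)-(\bw-\kappa\bp)=\mu\br-\kappa\be$, inequalities \eqref{eq:b1} and \eqref{eq:b2} combine to give
\[
G(\bu)-G(\bv)+\Psi(\bw^+)-\Psi(\bw)\le\mu\br^\top\be-\Big(\kappa-\frac\mu2\Big)\|\be\|^2\le\frac{\mu^2\|\br\|^2}{4\kappa-2\mu}.
\]

\subsection{Lemma \ref{lem:slot} in regime (b)}
Take $\Psi(\bw):=\|\bw\|^2/(2\mu)$. By the Cauchy--Schwarz inequality, the quadratic form $m_\chi x^2+m_\varphi y^2-\sigma(x+y)^2$ is nonnegative, and hence convex. Thus $c(\bx,\by)-\frac\sigma2\|\bx+\by\|^2$ is convex, and $G$ is $\sigma$-strongly convex. With $\be:=\bv-\bu$, the optimality of $\bu$ gives $G(\bv)\ge G(\bu)+\lam^\top\be+\frac\sigma2\|\be\|^2$. Also $\Psi(\bw^+)-\Psi(\bw)=\bw^\top\be+\frac\mu2\|\be\|^2$. Hence
\[
G(\bu)-G(\bv)+\Psi(\bw^+)-\Psi(\bw)\le-\mu\br^\top\be-\frac{\sigma-\mu}2\|\be\|^2\le\frac{\mu^2\|\br\|^2}{2(\sigma-\mu)}.
\]

\subsection{Theorem \ref{thm:main}}
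Sum \eqref{eq:slot} over $t=1,\dots,T$. Since $\bw(1)=0$, $\Psi(0)=0$, and $\Psi\ge0$, we obtain $\Gap\le\rho R^2$. Lemma~\ref{lem:price} gives $0\le q_f(t)\le(\Gamma+\gamma C)/\mu$. Part (b) follows with $\Gamma=\psi+LC$. In part (a), the condition $B\ge2C$ is equivalent to $\mu\le\kappa$. Substitution gives $(\Gamma+\kappa C)/\mu=B$ and $\rho=\Gamma C/(B(B-C))$.\hfill$\square$

\section{Proof of Lemma \ref{lem:walk}}\label{app:walk}
Write $\cI=[-B_1,B_2]$, where $B_1,B_2\ge0$ and $B_1+B_2=B$. Summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{k=1}^K\pi_k(Q_{k-1}-Q_k)=\pi_1Q_0-\pi_KQ_K+\delta\sum_{k=1}^{K-1}Q_ks_k .
\end{equation}
The first two terms add up to at least $-\bar\pi B_1-\bar\pi B_2=-\bar\pi B$. Since $Q_k$ is a function of $j_1,\dots,j_k$, \eqref{eq:walk} gives
\[
\E[Q_ks_k]=\tfrac12\E\big[Q_k1_{\{j_k=0\}}-Q_k1_{\{j_k=n\}}\big]\ge-\frac{B_1+B_2}{2(n+1)} .
\]
Taking expectations in \eqref{eq:abel} proves the lemma.\hfill$\square$

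\section{Proof of Theorem \ref{thm:order}}\label{app:order}
Only file 1 is requested. Let $g:[0,C]\to\mathbb{R}$ be the function $G$ of Appendix~\ref{app:main} for a library of one file. A policy that sends a total flow $u$ of file 1 pays at least $g(u)$. A schedule can send $v$ at a cost of exactly $g(v)$.

\subsection{Regularity of $g$}
The function $g$ is $\sigma$-strongly convex. Let $0<u<C_0$ have optimal split $(x,y)$, and put $\pi:=(x\chi'(x)+y\varphi'(y))/u\in[0,\Gamma]$. For $v\in[0,C_0]$, the split $(xv/u,\,yv/u)$ is feasible. Since $x^2+y^2\le u^2$, (\textbf{A3}) gives
\begin{equation}\label{eq:smooth}
g(v)\le g(u)+\pi(v-u)+\frac L2(v-u)^2 .
\end{equation}
Together with convexity, this shows that $g$ is differentiable at $u$, with $g'(u)=\pi$. Thus $g'$ is continuous on $(0,C_0)$, and it increases by at least $\sigma C_0/2$ across $[C_0/4,3C_0/4]$.

\subsection{The demands}
Set
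\[
n:=\lceil2B/R_0\rceil,\qquad\delta:=\frac{\sigma C_0}{2n},\qquad\ell:=\lceil8LR_0/\delta\rceil,\qquad K:=\lfloor T/\ell\rfloor .
\]
Then $2\le n\le3B/R_0$. Also $LR_0/\delta\ge4B/C_0\ge1$, so that $\ell\le9LR_0/\delta$.

Let $\pi_k:=g'(C_0/4)+\delta j_k$, and let $D_k\in[C_0/4,3C_0/4]$ solve $g'(D_k)=\pi_k$. The demand is $D_k$ throughout the $k$-th block of $\ell$ slots, for $k\le K$, and zero afterwards. Assume for now that $K\ge1$.

Let $Q_k$ be the policy's backlog of file 1 after block $k$, with $Q_0=0$. It is a function of $j_1,\dots,j_k$. Since $g(u)\ge g(D_k)+\pi_k(u-D_k)$, the policy's total cost is at least
\begin{equation}\label{eq:pol}
\sum_{k=1}^K\big[\ell g(D_k)+\pi_k(Q_{k-1}-Q_k)\big].
\end{equation}

\subsection{The schedule}
Let $P_0=P_K=0$, and let $P_k:=-R_0s_k$ for $0<k<K$. The schedule sends $V_k:=D_k+(P_{k-1}-P_k)/\ell$ in each slot of block $k$, and nothing after block $K$. Its backlog moves linearly from $P_{k-1}$ to $P_k$, so it stays in $[-R_0,R_0]$ and ends at zero. Moreover $|V_k-D_k|\le2R_0/\ell\le\delta/(4L)\le C_0/4$, so $V_k\in[0,C_0]$.

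Apply \eqref{eq:smooth}, the identity \eqref{eq:abel} with $P$ in place of $Q$, and the bound $\sum_k(P_{k-1}-P_k)^2\le4(K-1)R_0^2$. The schedule's total cost is at most
\[
\sum_{k=1}^K\ell g(D_k)-R_0\delta\sum_{k=1}^{K-1}s_k^2+\frac{2LR_0^2}\ell(K-1).
\]
Subtract this from \eqref{eq:pol} and use Lemma~\ref{lem:walk} with $\bar\pi=\Gamma$:
\[
\E[T\,\Gap]\ge(K-1)\Big[\frac{\delta(nR_0-B/2)}{n+1}-\frac{2LR_0^2}\ell\Big]-\Gamma B\ge(K-1)\frac{R_0\delta}4-\Gamma B .
\]
The last step uses $B/2\le nR_0/4$, $n\ge2$, and $\ell\ge8LR_0/\delta$. If $K=0$, all demands are zero, and the final bound holds for the zero schedule.

Finally, $K-1\ge T/\ell-2$ and $R_0\delta\le\Gamma B$, so
\[
\E[T\,\Gap]\ge\frac{T\delta^2}{36L}-2\Gamma B .
\]
Since $\delta\ge\sigma C_0R_0/(6B)$, some realization of the walk satisfies the claim.\hfill$\square$

\section{Proof of Theorem \ref{thm:const}}\label{app:const}
\subsection{Upper bound in part (a)}
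The condition on $D$ implies $D\le C$. Suppose that $\lam(t)=\sigma\bu$ with $\bu\ge0$ and $\one^\top\bu\le D$, as is the case at $t=1$. The unconstrained minimizer $(\lam(t)/m_\chi,\lam(t)/m_\varphi)$ of \eqref{eq:primal} then lies in $\cA$, and its total flow is $\bu$. Hence
\[
\lam(t+1)=\sigma\big[(1-D/B)\bu+(D/B)\bd(t)\big]
\]
has the same form. It follows that $0\le q_f(t)\le\sigma D/\mu=B$ for all $t$. Theorem~\ref{thm:main}(b) gives the coefficient $\mu^2/(2(\sigma-\mu))=\sigma D^2/(2B(B-D))$.

\subsection{Lower bound in part (a)}
Scale the costs so that $\sigma=1$, and request only file 1. A policy that sends $u$ pays at least $u^2/2$. A schedule can send any $v\in[0,D]$ at cost $v^2/2$, using the split $(v/m_\chi,v/m_\varphi)$. Fix an integer $n>2B/D$, and set
\[
\epsilon:=B/n,\qquad\eta:=(D-2\epsilon)/B\in(0,1),\qquad\delta:=\eta\epsilon,\qquad\pi_k:=\epsilon+\delta j_k\in[\epsilon,D-\epsilon].
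\]
The first $n_0:=\lceil1/\eta\rceil$ slots have demand $D/2$. Number the remaining slots $k=1,\dots,K$, where $K=T-n_0$. The demand in slot $k$ is $\pi_k+\epsilon s_k\in[0,D]$. Below, $\mathcal{O}(1)$ denotes quantities bounded uniformly in $T$.

\emph{The policy.} Its flow $u_k$ in slot $k$ and its backlog $q_k$ at the start of that slot are functions of $j_1,\dots,j_k$. So is
\[
Q_k:=q_k+\pi_k-u_k=q_{k+1}-\epsilon s_k .
\]
After any history, $s_k$ can be nonnegative and can be nonpositive, and $q_{k+1}\in\cI$ in both cases. Hence $Q_k\in\cI$. With $Q_0:=q_1$ and $s_0:=0$, we have $u_k-\pi_k=Q_{k-1}-Q_k+\epsilon s_{k-1}$. For $k\ge2$, \eqref{eq:walk} gives
\[
\E[\pi_ks_{k-1}]=\E[\pi_{k-1}s_{k-1}]+\delta\,\E[s_{k-1}^2]=\frac{n\delta}{2(n+1)} .
\]
Since $n\epsilon=B$, these terms cancel the first term in Lemma~\ref{lem:walk} exactly. Therefore
\begin{equation}\label{eq:e1}
\E\sum_{k=1}^K\frac{u_k^2-\pi_k^2}2\ge\E\sum_{k=1}^K\pi_k(u_k-\pi_k)\ge-DB .
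\end{equation}

\emph{The schedule.} Define, backwards in time,
\[
r_{K+1}:=0,\qquad r_k:=(1-\eta)(r_{k+1}-\epsilon s_k),\qquad e_k:=-\frac{\eta r_k}{1-\eta},\qquad v_k:=\pi_k+e_k .
\]
By induction $|r_k|\le\epsilon(1-\eta)/\eta$. Thus $|e_k|\le\epsilon$ and $v_k\in[0,D]$. The schedule sends $D/2-r_1/n_0\in[0,D]$ in each of the first $n_0$ slots, and $v_k$ in slot $k$. Since $r_k+\epsilon s_k-e_k=r_{k+1}$, its backlog at the start of slot $k$ is $r_k$, and it ends at zero.

Put $z_k:=\epsilon j_k-r_k$ and $\Theta(z):=\epsilon z+\eta z^2/2$. Then $z_{k+1}=z_k+e_k$ and $\pi_k=\epsilon+\eta z_k+\eta r_k$. Consequently
\begin{align}
\frac{\pi_k^2-v_k^2}2&=\Theta(z_k)-\Theta(z_{k+1})-\eta r_ke_k-\frac{1-\eta}2e_k^2\nonumber\\
&=\Theta(z_k)-\Theta(z_{k+1})+\frac{\eta^2}{2(1-\eta)}r_k^2 .\label{eq:e2}
\end{align}

\emph{Comparison.} Let $S:=\E\sum_{k=1}^Kr_k^2$. The $z_k$ are bounded, so \eqref{eq:e1} and \eqref{eq:e2} give
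\[
\E[T\,\Gap]\ge\frac{\eta^2}{2(1-\eta)}S-\mathcal{O}(1),\qquad\E[TR^2]=S+\mathcal{O}(1).
\]
From $\epsilon s_k=r_{k+1}-r_k/(1-\eta)$ we get $\epsilon^2\sum_ks_k^2\le4(1-\eta)^{-2}\sum_kr_k^2$. Hence $S\ge(1-\eta)^2\epsilon^2K/8$. Dividing by $S$ and letting $T\to\infty$ shows that every achievable coefficient is at least $\eta^2/(2(1-\eta))$. As $n\to\infty$ we have $\eta\to D/B$, and this bound tends to $D^2/(2B(B-D))$.

\subsection{Part (b)}
The upper bound is Theorem~\ref{thm:main}(a). For the lower bound, choose units in which $C=\Lambda=1$. Fix an integer $m\ge3$, and let $M:=m^2$. Let $g(0)=0$, and let $g$ have slope $i/M$ on $[i/M,(i+1)/M]$ for $0\le i<M$. Take
\[
\chi(x):=C^cg(x/C^c),\qquad\varphi(y):=C^rg(y/C^r).
\]
By convexity $\chi(x)+\varphi(y)\ge g(x+y)$, with equality when the split is proportional to the capacities. Here $\psi=0$, so $\omega\equiv1$ gives $\Gamma=1$.

\emph{The demands.} Set $n:=M-2m-1$, $\delta:=1/M$, $b:=B/n$, and $\pi_k:=(m+j_k)/M$. The midpoint of the piece with slope $\pi_k$ is $D_k:=\pi_k+1/(2M)$, which lies in $[1/m,1-1/m]$. Let $a:=\frac12+\frac1{\sqrt{12}}$, so that $a^3+(1-a)^3=\frac12$.

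The horizon consists of $K$ blocks of $\ell:=\ell_1+\ell_2+\ell_3$ slots. Each block has three phases, of lengths
\[
\ell_1:=\lceil mb\rceil,\qquad\ell_2:=\lceil2M(1-a)b\rceil,\qquad\ell_3:=\lceil2Mab\rceil .
\]
In this construction we set $s_0=s_K=0$. In block $k$, the demand is $D_k+bs_{k-1}/\ell_1\in[0,1]$ during the first phase and $D_k$ during the other two. Let $Q_k$ be the policy's backlog after block $k$, which is a function of $j_1,\dots,j_k$. As in \eqref{eq:pol}, the policy pays at least
\begin{equation}\label{eq:e3}
\sum_{k=1}^K\big[\ell g(D_k)+\pi_k(bs_{k-1}+Q_{k-1}-Q_k)\big].
\end{equation}

\emph{The schedule.} In the three phases of block $k$, it sends
\[
D_k,\qquad D_k+\frac{(1-a)bs_{k-1}}{\ell_2},\qquad D_k+\frac{ab\,s_k}{\ell_3},
\]
respectively. Its backlog moves linearly from $-ab\,s_{k-1}$ to $(1-a)bs_{k-1}$, then to $0$, and then to $-ab\,s_k$. All three rates are within $1/(2M)$ of $D_k$, where $g$ is linear. The schedule's cost therefore equals \eqref{eq:e3} with $-ab\,s_k$ in place of $Q_k$. By \eqref{eq:abel}, Lemma~\ref{lem:walk}, and $B=nb$,
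\[
\E[T\,\Gap]\ge(K-1)\frac n{n+1}\cdot\frac bM\Big(a-\frac12\Big)-B .
\]

\emph{Comparison.} A nonzero step $s_k$ affects the schedule's backlog only in the last phase of block $k$ and the first two phases of block $k+1$. Its contribution to $TR^2$ is at most
\[
b^2\Big[a^2\frac{\ell_3}3+\ell_1+(1-a)^2\Big(\frac{\ell_2}3+1\Big)\Big]\le b^2\Big(\frac{Mb}3+mb+3\Big).
\]
The expected number of nonzero steps is $(K-1)n/(n+1)$. Let $K\to\infty$, and note that $Mb=BM/n\ge B$. Every achievable coefficient $\varrho$ then satisfies
\[
\varrho B^2\ge\frac{(n/M)^2}{\sqrt{12}\,\big(\frac13+\frac1m+\frac3B\big)} .
\]
The right side tends to $3/\sqrt{12}=\sqrt3/2$ as $m$ and $B$ grow. Choosing $m$ large enough proves the claim for all sufficiently large $B$.\hfill$\square$

\end{document}
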